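\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Linear Convergence for\\ Personalized Federated Learning with Split Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized federated learning lets clients with different data train related models together. In the FedSplit method of Wang, Tang and Li, a server averages some hidden neurons while the others stay private. Their main theorem states that FedSplit converges linearly on wide two-layer ReLU networks. We give a short, self-contained proof of this theorem. Because the slope of the ReLU is monotone, every average of slope products that arises in training lies between two averages of independent variables fixed at initialization. Hoeffding's inequality then compares a whole communication round directly with one step of the infinite-width linear dynamics. The proof needs no initial Gram matrix, no kernel perturbation lemma, and no separate treatment of neurons whose activation changes. It also gives explicit constants, smaller widths, a larger admissible step size, and twice the original exponent.
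\end{abstract}

\section{Introduction}

In federated learning (FL), several clients fit a model together while each keeps its own data \citep{mcmahan}. When the local data sets are heterogeneous, a single model may serve some clients poorly. The FedSplit method of \citet{wang} responds by dividing a hidden layer into shared and personalized neurons. Clients train both kinds for several local steps, and only the shared ones are averaged. Theorem~1 of that paper shows that, for a wide two-layer ReLU network, the training error decays geometrically at a rate set by a shared and a personalized neural tangent kernel (NTK).

Two features complicate the analysis. The ReLU is not smooth, so neurons switch on and off during training. Moreover, the gradients in one round are evaluated at many different weights, so the matrices that drive the error are not symmetric. The existing argument compares these matrices with a symmetric Gram matrix, compares that matrix with its limit, and estimates the contribution of the switching neurons separately.

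One observation deals with both features. Write $\sigma'(z)=\mathbb{I}\{z\ge0\}$ for the slope of the ReLU. If $\bu$ is within distance $R$ of an initial weight $\w$, then
\begin{equation}\label{eq:bracket}
\sigma'(\x^\top\w-R\|\x\|)\;\le\;\sigma'(\x^\top\bu)\;\le\;\sigma'(\x^\top\w+R\|\x\|).
\end{equation}
The outer terms do not depend on $\bu$. It therefore makes no difference whether $\bu$ is held by the server, is held by a client, or lies between two iterates. All three terms are nonnegative, so two such inequalities can be multiplied. A communication round can be written exactly in terms of products of two slopes, and hence \eqref{eq:bracket} controls the round with no remainder left to estimate.

Section~\ref{sec:related} describes earlier proofs and the ideas taken from them. Section~\ref{sec:method} sets out the model and the results, and Section~\ref{sec:conclusion} discusses their scope. The complete proofs are in Appendices~\ref{app:main} and~\ref{app:cor}.

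\section{Related Work}\label{sec:related}

\subsection{Centralized training}

The NTK was introduced by \citet{jacot}. For two-layer ReLU networks, \citet{du} established the standard scheme: the initial Gram matrix concentrates, it changes little while the weights stay near their initial values, and geometric decay of the error keeps the weights there. \citet{song} reduced the required width by sharper concentration. \citet{os19,os20} obtained an exact recursion for the residual by averaging the Jacobian along each step. For the ReLU, they bound the initial Jacobian and then its perturbation, by counting sign changes. \citet[Proposition~1]{su} enclosed each increment of the ReLU between its two endpoint linearizations.

The short proof of \citet{nguyen} avoids activation patterns, but its contraction comes from training the output layer, which is frozen in the theorem considered here. \citet{zhu} gave a machine-checked version of the standard scheme for gradient flow with smooth activations; it does not cover the ReLU.

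\subsection{Federated training}

The closest work is the analysis of federated averaging by \citet{huang}, which \citet{wang} adapt to split neurons. For each sample, it divides the neurons into those whose activation cannot change and the rest. It then expands the change in squared error into four terms and bounds them one at a time. \citet{liu} extend the analysis to partial participation through a recursion for the residual, again with asymmetric finite-width Gram matrices. Table~\ref{tab} compares the route of \citet{huang} and \citet{wang} with ours. For the latter paper we rely on the outline in its Section~3.3, as we have not seen its supplement.

\begin{table}[h]
\centering\small
\caption{Steps of the existing argument and their counterparts here.}\label{tab}
\begin{tabular}{@{}ll@{}}
\toprule
Existing argument & This paper\\
\midrule
Concentration of a Gram matrix, then a perturbation lemma & One scalar bracket\\
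Stable and unstable neurons, with two correction terms & Not needed\\
Expansion of the squared error, with a second-order term & Triangle inequality\\
Separate shared and personalized Gram matrices & One formula for all neurons\\
Initial error, local drift, and induction on the movement & Retained\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients below are borrowed. The final induction and the use of Gaussian anti-concentration come from \citet{du}, the comparison of local and global residuals from \citet{huang}, and averaging along a step from \citet{os19}. Bracketing is a classical device for uniform laws of large numbers \citep[Section~19.2]{vdv}. Our contribution is to bracket the product of slopes at two unrelated weights directly around its population value. This one estimate replaces the concentration, perturbation and switching estimates.

\section{The FedSplit Model and Its Convergence}\label{sec:method}

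\subsection{Problem formulation}

There are $C$ clients with $n$ samples each, and $N=Cn$. The samples $(\x_i,y_i)\in\mathbb{R}^d\times\mathbb{R}$ are indexed by $[N]=S_1\cup\dots\cup S_C$, where client $c$ owns $S_c$. Let $c(i)$ be the owner of sample $i$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma(z)=\max(z,0)$.

We describe both kinds of neurons in one notation. A \emph{block} has $m$ neurons $(a_r,\w_r)$, serves a set $S$ of samples, and has an aggregation weight $\beta$. Its output is
\[
f(\x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\x^\top\w_r).
\]
FedSplit with global step size $\eta_g\ge0$ has $C+1$ blocks:
\[
(m,S,\beta)=
\begin{cases}
(m_1,\,S_c,\,1) & \text{for the personalized block of client } c,\\
(m_2,\,[N],\,\eta_g/C) & \text{for the shared block.}
\end{cases}
\]
The prediction for sample $i$ is the sum of $f(\x_i)$ over the two blocks that serve it. Let $\h(t)\in\mathbb{R}^N$ collect the predictions after $t$ rounds, and let $\e(t)=\y-\h(t)$.

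Within each block, the initial weights $\w_r(0)\sim\mathcal N(\mathbf 0,\mathbf I)$ and the uniform signs $a_r\in\{-1,1\}$ are all independent. The signs are not trained. We need no independence between blocks, so the personalized blocks may use the same signs, as they do in \citet{wang}.

\subsection{Model estimation}

\textbf{Local update.} In round $t$, client $c$ makes a copy $\w_r^{c,0}=\w_r(t)$ of each neuron in its two blocks. It takes $G$ gradient steps of size $\eta_l>0$:
\begin{equation}\label{eq:local}
\w_r^{c,g+1}=\w_r^{c,g}+\frac{\eta_l a_r}{\sqrt m}\sum_{j\in S_c}e_j^g\,\sigma'(\x_j^\top\w_r^{c,g})\,\x_j,
\qquad 0\le g<G.
\end{equation}
Here $e_j^g$ is $y_j$ minus the prediction for $\x_j$ made by the copies of client $c(j)$ after $g$ steps. These residuals form a vector $\e^g\in\mathbb{R}^N$, with $\e^0=\e(t)$.

\medskip\noindent
\textbf{Global update.} Each block then collects the changes made by the clients it serves:
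\begin{equation}\label{eq:global}
\w_r(t+1)=\w_r(t)+\beta\sum_{c:\,S_c\subseteq S}\bigl(\w_r^{c,G}-\w_r(t)\bigr).
\end{equation}

Equations \eqref{eq:local} and \eqref{eq:global} are the accumulated updates $\Delta\w^p_{c,q}(t)$ and $\Delta\w^s_r(t)$ of \citet[Section~3.2]{wang}. That section also displays a loss and gradients with an extra factor $1/n$. The stated rate belongs to the updates without this factor and is false with it; see Appendix~\ref{app:cor}. For the averaged loss, all results below hold with $\eta_l/n$ in place of $\eta_l$.

\subsection{Theoretical properties}

We use the data assumption and the kernels of \citet{wang}.

\begin{assumption}[Non-parallel data]\label{as}
The inputs are nonzero and pairwise non-parallel, and $\|\x_i\|\le1$ and $|y_i|\le M$ for every $i\in[N]$.
\end{assumption}

\begin{definition}[Neural tangent kernels]
For $\w\sim\mathcal N(\mathbf 0,\mathbf I)$, let $p_{ij}=\E[\sigma'(\x_i^\top\w)\sigma'(\x_j^\top\w)]$. The shared, personalized and combined kernels are
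\[
\bH^{s\infty}_{ij}=\x_i^\top\x_j\,p_{ij},\qquad
\bH^{p\infty}_{ij}=\mathbb{I}\{c(i)=c(j)\}\,\bH^{s\infty}_{ij},\qquad
\bH=\bH^{p\infty}+\frac{\eta_g}{C}\,\bH^{s\infty}.
\]
Their smallest eigenvalues are $\lambda^s$, $\lambda^p$ and $\mu$. The condition numbers of the first two are $\gamma^s$ and $\gamma^p$.
\end{definition}

The diagonal blocks of $\bH^{p\infty}$ are principal submatrices of $\bH^{s\infty}$, so
\begin{equation}\label{eq:eig}
\mu\ \ge\ \lambda^p+\eta_g\lambda^s/C\ \ge\ \lambda^p\ \ge\ \lambda^s .
\end{equation}
\citet[Theorem~3.1]{du} show that $\lambda^s>0$ for pairwise non-parallel unit inputs. Rescaling the inputs multiplies $\bH^{s\infty}$ on both sides by a positive diagonal matrix, so $\lambda^s>0$ under Assumption~\ref{as}. This fact only ensures that the hypotheses below can be met.

The plan is to show that one round acts on the residual like the matrix $\mathbf I-\rho\bH$, where $\rho=\eta_lG$. This matrix has norm $1-\rho\mu$. The finite width and the drift during the local steps each add an error of at most $\rho\mu\|\e(t)\|/4$, which leaves the factor $1-\rho\mu/2$.

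\begin{theorem}[Convergence rate]\label{thm}
Let Assumption~\ref{as} hold, let $\delta\in(0,1)$, and put $L=(1+\eta_g)n$. Suppose that
\begin{equation}\label{eq:hyp}
\min(m_1,m_2)\ge (M+3)^2\,C\Bigl(\frac{8L}{\mu}\Bigr)^4\log\frac{8N^2}{\delta},
\qquad
\rho:=\eta_lG\le\frac{\mu}{16L^2}.
\end{equation}
Then, with probability at least $1-\delta$, for all $t\ge0$,
\[
\|\h(t)-\y\|^2\le\Bigl(1-\frac{\rho\mu}{2}\Bigr)^{2t}\|\h(0)-\y\|^2 .
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. Substituting \eqref{eq:eig} recovers the original statement, with any fixed bound on $\eta_g$.

\begin{corollary}[Theorem 1 of \citealp{wang}]\label{cor}
Let Assumption~\ref{as} hold, let $0\le\eta_g\le\bar\eta$, and let $\delta\in(0,1)$ with $N/\delta\ge2$, which is automatic for $N\ge2$. There are constants $A_1,A_2>0$, depending only on $M$ and $\bar\eta$, with the following property. If
\[
m_1\ge\frac{A_1N^4\log(N/\delta)}{(\lambda^p)^4C^2},\qquad
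m_2\ge\frac{A_1N^4\log(N/\delta)}{(\lambda^s)^4},\qquad
\eta_l\le\frac{A_2(\lambda^s+\lambda^p)}{\gamma^s\gamma^pGN^2},
\]
then, with probability at least $1-\delta$, for all $t\ge0$,
\[
\|\h(t)-\y\|^2\le\Bigl(1-\tfrac12(\rho_1\lambda^s+\rho_2\lambda^p)\Bigr)^{t}\|\h(0)-\y\|^2,
\]
where $\rho_1=\eta_g\eta_lG/C$ and $\rho_2=\eta_lG$.
\end{corollary}

The substitution is carried out in Appendix~\ref{app:cor}. It shows that widths of order $(\lambda^p)^{-4}C^{-3}N^4\log(N/\delta)$ suffice for both kinds of neurons. Up to constants, this saves a factor $C$ in $m_1$ and a factor $C^3(\lambda^p/\lambda^s)^4$ in $m_2$. The local step may also be larger by a factor of order $C^2\gamma^s\gamma^p$. In particular, nearly parallel inputs on different clients, which make $\lambda^s$ small, do not force a wider network.

\section{Conclusion and Discussion}\label{sec:conclusion}

Linear convergence of FedSplit follows from an exact formula for one round and a bracket for the coefficients in that formula. The argument does not use piecewise linearity. Indeed, provided $\mu>0$, it applies to any $\sigma(z)=\int_0^z\sigma'$ with $\sigma':\mathbb{R}\to[0,1]$ nondecreasing, such as the leaky ReLU. The only step to recheck is \eqref{eq:shift}. It still holds because $\int|\phi(z\pm R)-\phi(z)|\,dz\le R$ for every nondecreasing $\phi:\mathbb{R}\to[0,1]$.

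Like the original theorem, the result concerns the training error under full participation, with a fixed split and a frozen output layer. We have not treated the separate generalization bound of \citet[Theorem~2]{wang}, or their dynamic algorithm in which the split changes between rounds.

\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:main}

Let $B_{ij}=\mathbb{I}\{c(i)=c(j)\}+\eta_g/C$. This is the sum of $\beta$ over the blocks serving both $i$ and $j$, and $\bH_{ij}=B_{ij}\,\x_i^\top\x_j\,p_{ij}$. Every row and column of $(B_{ij})$ sums to $L$. Hence, for any $N\times N$ matrix $\mathbf Q$,
\begin{equation}\label{eq:schur}
|\mathbf Q_{ij}|\le\epsilon B_{ij}\ \text{ for all } i,j
\quad\Longrightarrow\quad \|\mathbf Q\|\le\epsilon L,
\end{equation}
since $|\bu^\top\mathbf Q\bv|\le\epsilon\sum_{i,j}B_{ij}(u_i^2+v_j^2)/2=\epsilon L$ for unit vectors $\bu,\bv$. In particular, $\mu\le\|\bH\|\le L$. Put
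\[
R=\frac{\mu}{8L}\le\frac18,\qquad \ell=\log\frac{8N^2}{\delta}\ge1,\qquad m_*=\min(m_1,m_2).
\]
The hypotheses \eqref{eq:hyp} now read $nm_*\ge(M+3)^2N\ell/R^4$ and $2\rho L\le R$.

\subsection{The bracket}

\begin{lemma}\label{lem}
With probability at least $1-\delta$, the following hold for every block and all $i,j\in S$.
\begin{itemize}
\item[(a)] For all $\bu_r,\bv_r$ within distance $R$ of $\w_r(0)$, $r\in[m]$,
\[
\Bigl|\frac1m\sum_{r=1}^m\sigma'(\x_i^\top\bu_r)\,\sigma'(\x_j^\top\bv_r)-p_{ij}\Bigr|\le2R.
\]
\item[(b)] At initialization, $|f(\x_i)|\le\sqrt{2\ell}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $b_i^\pm(\w)=\sigma'(\x_i^\top\w\pm R\|\x_i\|)$. By \eqref{eq:bracket}, for every choice of $\bu_r,\bv_r$ the average lies between $P^-$ and $P^+$, where
\[
P^\pm=\frac1m\sum_{r=1}^m b_i^\pm(\w_r(0))\,b_j^\pm(\w_r(0)).
\]
For $\w\sim\mathcal N(\mathbf 0,\mathbf I)$, the variable $\x_i^\top\w/\|\x_i\|$ has density below $1/2$, so
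\begin{equation}\label{eq:shift}
\E\,\bigl|b_i^\pm(\w)-\sigma'(\x_i^\top\w)\bigr|\le R/2 .
\end{equation}
All factors lie in $[0,1]$, and therefore $|\E P^\pm-p_{ij}|\le R$. By the inequality of \citet{hoeffding}, an average of $m$ independent $[0,1]$-valued variables deviates from its mean by more than $R$ in a given direction with probability at most $\exp(-2mR^2)$. Since $m\ge\ell/R^2$, we obtain $p_{ij}-2R\le P^-\le P^+\le p_{ij}+2R$ except with probability at most $2\exp(-\ell)$.

(b) For a uniform sign $a$ independent of $\w$, and any real $\xi$,
\[
\E\exp\bigl(\xi a\,\sigma(\x_i^\top\w)\bigr)=\E\cosh\bigl(\xi\,\sigma(\x_i^\top\w)\bigr)\le\E\cosh(\xi\,\x_i^\top\w)\le\exp(\xi^2/2).
\]
By independence, $\E\exp(\xi f(\x_i))\le\exp(\xi^2/2)$. Markov's inequality with $\xi=\pm\sqrt{2\ell}$ shows that (b) fails with probability at most $2\exp(-\ell)$.

Each sample or pair of samples is served by at most two blocks. The total failure probability is thus at most $4(N^2+N)\exp(-\ell)\le\delta$.
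\end{proof}

\subsection{The training dynamics}

Fix an initialization for which (a) and (b) hold. The rest of the proof is deterministic. By the \emph{weights of round $t$} we mean $\w_r(t)$, $\w_r(t+1)$ and all local copies $\w_r^{c,g}$ made in that round, for every neuron of every block.

\medskip\noindent
\textbf{Step 1: local steps change little.}
Fix any round $t$. Write $\e=\e(t)$ and $D=\max_{0\le g\le G}\|\e^g\|$, and let $\e_c^g$ be the restriction of $\e^g$ to $S_c$. By Cauchy--Schwarz, step \eqref{eq:local} moves each neuron of client $c$ by at most $\eta_l\sqrt{n/m}\,\|\e_c^g\|$. Since $\sigma$ is $1$-Lipschitz and the client has two blocks, each of its $n$ predictions changes by at most $2\eta_l\sqrt n\,\|\e_c^g\|$. Squaring and summing over all samples gives $\|\e^{g+1}-\e^g\|\le2n\eta_l\|\e^g\|$.

It follows that $\|\e^g-\e\|\le2n\rho D\le RD$ for all $g$. Thus $D\le\|\e\|+RD$, so $D\le2\|\e\|$ and
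\begin{equation}\label{eq:drift}
\|\e^g-\e\|\le2R\|\e\|.
\end{equation}
Each local copy therefore stays within $2\rho\sqrt{n/m}\,\|\e\|$ of $\w_r(t)$. Aggregation \eqref{eq:global} multiplies this bound by $1$ or $\eta_g$, both at most $L/n$. So every weight $\w$ of round $t$ belonging to neuron $r$ satisfies
\begin{equation}\label{eq:move}
\|\w-\w_r(t)\|\le\frac{2\rho L}{\sqrt{nm_*}}\,\|\e(t)\|.
\end{equation}

\medskip\noindent
\textbf{Step 2: a confined round contracts the residual.}
Call round $t$ \emph{confined} if each of its weights is within distance $R$ of the corresponding $\w_r(0)$. In a confined round, the points $\bu_r(\theta)=(1-\theta)\w_r(t)+\theta\w_r(t+1)$, $\theta\in[0,1]$, are also within this distance. Since $\sigma$ is the integral of $\sigma'$,
\[
\sigma(\x_i^\top\w_r(t+1))-\sigma(\x_i^\top\w_r(t))
=\x_i^\top\bigl(\w_r(t+1)-\w_r(t)\bigr)\int_0^1\sigma'(\x_i^\top\bu_r(\theta))\,d\theta .
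\]
Insert \eqref{eq:local} and \eqref{eq:global}, multiply by $a_r/\sqrt m$, and sum over $r$, using $a_r^2=1$. For $i\in S$, the output $f(\x_i)$ of a block changes during the round by exactly
\[
\eta_l\sum_{g=0}^{G-1}\sum_{j\in S}\beta\,\x_i^\top\x_j
\left[\int_0^1\frac1m\sum_{r=1}^m\sigma'(\x_i^\top\bu_r(\theta))\,\sigma'(\x_j^\top\w_r^{c(j),g})\,d\theta\right]e_j^g .
\]
The quantity in square brackets lies in $[0,1]$, and by Lemma~\ref{lem}(a) it is within $2R$ of $p_{ij}$. Adding the two blocks that serve each sample, we obtain matrices $\bK_g$ with
\[
\e(t+1)=\e-\eta_l\sum_{g=0}^{G-1}\bK_g\e^g,\qquad
|(\bK_g)_{ij}|\le B_{ij},\qquad |(\bK_g-\bH)_{ij}|\le2RB_{ij}.
\]
By \eqref{eq:schur} and \eqref{eq:drift},
\[
\|\bK_g\e^g-\bH\e\|\le\|\bK_g\|\,\|\e^g-\e\|+\|\bK_g-\bH\|\,\|\e\|\le4RL\|\e\|=\frac\mu2\|\e\|.
\]
The symmetric matrix $\bH$ has its eigenvalues in $[\mu,L]$, and $\rho L\le1$. Hence
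\begin{equation}\label{eq:contract}
\|\e(t+1)\|\le\|(\mathbf I-\rho\bH)\e\|+\frac{\rho\mu}2\|\e\|\le\Bigl(1-\frac{\rho\mu}2\Bigr)\|\e(t)\|.
\end{equation}

\medskip\noindent
\textbf{Step 3: every round is confined.}
Lemma~\ref{lem}(b) gives $\|\e(0)\|\le\sqrt N(M+2\sqrt{2\ell})\le(M+3)\sqrt{N\ell}\le R^2\sqrt{nm_*}$. Let $t\ge0$, and suppose that all rounds before $t$ are confined. By \eqref{eq:contract}, $\|\e(\tau)\|\le(1-\rho\mu/2)^\tau\|\e(0)\|$ for $\tau\le t$. The bound \eqref{eq:move} did not require confinement, so it applies to rounds $0,\dots,t$. The distance of any weight of round $t$ from its initial value is therefore at most
\[
\frac{2\rho L}{\sqrt{nm_*}}\sum_{\tau=0}^t\|\e(\tau)\|
\le\frac{4L}{\mu}\cdot\frac{\|\e(0)\|}{\sqrt{nm_*}}
\le\frac{1}{2R}\cdot R^2<R .
\]
By induction every round is confined. Thus \eqref{eq:contract} holds for all $t$, which proves the theorem. \qed

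\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Take $A_1=5\cdot8^4(M+3)^2(1+\bar\eta)^4$ and $A_2=1/(32(1+\bar\eta)^2)$. We have $L\le(1+\bar\eta)N/C$ and $8N^2/\delta\le(N/\delta)^5$. By \eqref{eq:eig}, the width required in \eqref{eq:hyp} is at most $A_1(\lambda^p)^{-4}C^{-3}N^4\log(N/\delta)$, and both $m_1$ and $m_2$ are at least this large. Since $\gamma^s,\gamma^p\ge1$, we also have $\eta_lG\le2A_2\mu/N^2\le\mu/(16L^2)$. So Theorem~\ref{thm} applies. Finally, \eqref{eq:eig} gives $\rho\mu\ge\rho_1\lambda^s+\rho_2\lambda^p$, and $\rho\mu\le\rho L\le1$. Therefore
\[
(1-\rho\mu/2)^2\le1-\rho\mu/2\le1-\tfrac12(\rho_1\lambda^s+\rho_2\lambda^p),
\]
and the corollary follows. \qed

\medskip\noindent
\textbf{Remark on the normalization.} The stated rate cannot hold if a factor $1/n$ is inserted in \eqref{eq:local}. Take orthonormal inputs, $y_i=1$, $G=\eta_g=1$ and $n>16$. Then $\lambda^p=1/2$, and $\e(0)\ne\mathbf 0$ almost surely. With the extra factor, the first round changes prediction $i$ by at most $2\eta_l|e_i(0)|/n$. Hence $\|\e(1)\|^2\ge(1-4\eta_l/n)\|\e(0)\|^2>(1-\rho_2\lambda^p/2)\|\e(0)\|^2$.

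\begin{thebibliography}{99}

\bibitem[Du et~al.(2019)]{du}
S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh.
Gradient descent provably optimizes over-parameterized neural networks.
In \emph{ICLR}, 2019.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Huang et~al.(2021)]{huang}
B.~Huang, X.~Li, Z.~Song, and X.~Yang.
FL-NTK: A neural tangent kernel-based framework for federated learning convergence analysis.
arXiv:2105.05001, 2021. Preliminary version in \emph{ICML} 2021.

\bibitem[Jacot et~al.(2018)]{jacot}
A.~Jacot, F.~Gabriel, and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
In \emph{NeurIPS}, 2018.

\bibitem[Liu et~al.(2023)]{liu}
X.~Liu, W.~Li, D.~Zhan, Y.~Pan, X.~Ma, Y.~Ding, and Z.~Pan.
On the convergence of federated averaging under partial participation for over-parameterized neural networks.
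arXiv:2310.05495, 2023.

\bibitem[McMahan et~al.(2017)]{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data.
In \emph{AISTATS}, 2017.

\bibitem[Nguyen(2021)]{nguyen}
Q.~Nguyen.
On the proof of global convergence of gradient descent for deep ReLU networks with linear widths.
In \emph{ICML}, 2021. arXiv:2101.09612.

\bibitem[Oymak and Soltanolkotabi(2019)]{os19}
S.~Oymak and M.~Soltanolkotabi.
Overparameterized nonlinear learning: Gradient descent takes the shortest path?
In \emph{ICML}, 2019.

\bibitem[Oymak and Soltanolkotabi(2020)]{os20}
S.~Oymak and M.~Soltanolkotabi.
Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks.
\emph{IEEE Journal on Selected Areas in Information Theory}, 1(1), 2020. arXiv:1902.04674.

\bibitem[Song and Yang(2019)]{song}
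Z.~Song and X.~Yang.
Quadratic suffices for over-parametrization via matrix Chernoff bound.
arXiv:1906.03593, 2019.

\bibitem[Su and Yang(2019)]{su}
L.~Su and P.~Yang.
On learning over-parameterized neural networks: A functional approximation perspective.
In \emph{NeurIPS}, 2019. arXiv:1905.10826.

\bibitem[van~der Vaart(1998)]{vdv}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wang et~al.(2023)]{wang}
F.~Wang, H.~Tang, and Y.~Li.
Factor-assisted federated learning for personalized optimization with heterogeneous data.
arXiv:2312.04281, 2023.

\bibitem[Zhu(2026)]{zhu}
H.~Zhu.
Verifying and strengthening neural tangent kernel theory.
arXiv:2611.27487, 2026.

\end{thebibliography}
\end{document}
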